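\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Provable Prior Learning with Self-Trained Posterior Samplers:\\ Sharp Error Floors for EM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how a prior can be learned from corrupted measurements by Expectation-Maximization (EM), when each E-step is a conditional generative model trained on simulations from the current prior. Existing guarantees assume that this sampler is accurate under the unknown true distribution, whereas training controls its error $\eps$ only under the simulated one. We determine what this training error alone guarantees. In the worst case, the best iterate fits the measurement law up to a squared Hellinger distance of exact order $1/\log(1/\eps)$ for general channels and $1/\log^2(1/\eps)$ for Gaussian denoising of bounded signals. The lower bounds hold for a prior with two atoms and an initial guess that covers it within a factor of two. A small change of the algorithm removes the logarithm. If the true prior is at most $C$ times the initial guess, then mixing a fixed fraction of the initial guess into every iterate gives the error $(C\eps)^{1/2}$ for samplers accurate in Hellinger distance or relative entropy, and $(C\eps)^{1/3}$ for samplers accurate in Wasserstein distance, as in flow matching. Both rates are optimal among all rules that mix the initial guess with earlier reconstructions.
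\end{abstract}

\section{Introduction}

In a Bayesian inverse problem, a signal $X$ with prior $\pi^*$ is seen through a noisy measurement, for instance
\[
Y=F(X)+\text{noise}.
\]
More generally, $Y$ has a conditional law $K_x$ given $X=x$, and we call $K$ the channel. In many scientific applications the channel can be simulated, but clean signals are never available. The prior then has to be learned from the law $\mu=K\pi^*$ of the measurements.

A successful approach combines the EM algorithm with diffusion or flow models \cite{rozet,bai,aibinder}. In the version known as DiffEM \cite{diffem}, one draws signals from the current prior $\pi_k$, corrupts them with the simulator, and trains a conditional generative model on the resulting pairs. This model is then applied to the real measurements, and the law of its outputs is the next prior. The self-consistent stochastic interpolants of \cite{scsi} contain this scheme as their conditional variant.

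The convergence theorems in both papers assume that the learned model is accurate under a distribution built from the \emph{true} prior. However, the model is trained under the \emph{current} prior, which is itself the product of all earlier errors. This mismatch is pointed out in the stability remark of \cite[Section 4.2]{scsi}. It leaves the following question open.
\begin{quote}
If every sampler has error at most $\eps$ on the distribution on which it was trained, how well does EM fit the real measurements?
\end{quote}

Our analysis has parallels with that of Hagemann, Gruhlke, Stankewitz, Schillings and Steidl \cite[Section 3.2]{source}, who use a flow matching E-step to learn two noise parameters under a known prior. They control a perturbed E-step by testing the Wasserstein perturbation of the posterior against a Lipschitz function. The stability constant contains the inverse evidence \cite{sprungk} and need not be integrable, so they restrict it to a set where it is bounded. Both steps have analogues for an unknown prior. We test against Lipschitz functions localized at single signals, and we truncate the ratio of real to simulated evidence. The integrability of the inverse evidence then turns out to determine the exact rate. Specifically, we
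\begin{itemize}
\item prove that a small training error suffices for \emph{every} channel, without identifiability or condition number assumptions (Theorem~\ref{thm:plain});
\item show that the resulting \emph{logarithmic} error floor is sharp, already for Gaussian denoising, and that damping does not lower it (Theorem~\ref{thm:lowplain});
\item prove that \emph{refreshing} the iterates with the initial guess gives a polynomial floor, and that its exponent is optimal (Theorems~\ref{thm:refresh} and~\ref{thm:lowreplay});
\item obtain an \emph{exponential separation} in sample size between the two algorithms when the sampler is fitted by maximum likelihood (Proposition~\ref{prop:erm}).
\end{itemize}
Table~\ref{tab} collects the rates. The constants in the upper bounds have no explicit dependence on the dimension.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
& \multicolumn{2}{c}{plain EM, $C\ge2$ fixed} & refreshed EM\\
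training error $\eps$ & general channel & Gaussian denoising & either class\\
\midrule
$\KL$ or $\Hel^2$ & $1/\log(1/\eps)$ & $1/\log^2(1/\eps)$ & $(C\eps)^{1/2}$\\
$\W_2^2$ & $1/\log(1/\eps)$ & $1/\log^2(1/\eps)$ & $(C\eps)^{1/3}$\\
\bottomrule
\end{tabular}
\caption{Worst-case order of $\inf_k\Hel^2(\mu,K\pi_k)$ when $\pi^*\le C\pi_0$. Each entry is both an upper and a lower bound. The second row concerns channels that are Lipschitz in Hellinger distance. Gaussian denoising refers to signals in a fixed bounded set.}
\label{tab}
\end{table}

\subsection*{Notation}
The signal space $(\X,d)$ and the measurement space $\Y$ are Polish, and $K$ is a Markov kernel from $\X$ to $\Y$. We write $\nu(f)=\int f\,\dd\nu$ and $t_+=\max(t,0)$. A prior $\pi$ defines a joint law $J_\pi$, a measurement law $K\pi$ and a posterior $P_\pi$ by
\[
J_\pi(\dd x,\dd y)=\pi(\dd x)K_x(\dd y)=K\pi(\dd y)P_\pi(\dd x\mid y).
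\]
A \emph{sampler} is a Markov kernel $q$ from $\Y$ to $\X$, and $q\mu=\int q(\cdot\mid y)\mu(\dd y)$. The Wasserstein-2 distance is denoted by $\W_2$. The squared Hellinger distance
\[
\Hel^2(\nu,\nu')=\int\big(\sqrt{\dd\nu}-\sqrt{\dd\nu'}\big)^2\in[0,2]
\]
is jointly convex and is at most the Kullback--Leibler divergence $\KL(\nu\,\|\,\nu')$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:test}
|\nu(f)-\nu'(f)|\le \Hel(\nu,\nu')\big(\|f\|_{L^2(\nu)}+\|f\|_{L^2(\nu')}\big).
\end{equation}

\subsection*{Context}
The entropy argument for exact EM is due to Csisz\'ar and Tusn\'ady \cite{ct}; see \cite{akl} for its mirror descent form. Parametric EM with asymptotically vanishing E-step errors is treated in \cite{fm}. Training an inference model on the simulations of the current generative model goes back to the wake-sleep algorithm \cite{ws}.

Mixing in a fixed distribution is also an old device. It appears as the fixed-share update in online learning \cite{hw}, as defensive importance sampling \cite{hesterberg}, and as pseudo-counts in EM. Our constant $C$ plays the role of the mismatch coefficient of a restart distribution in policy optimization \cite{kl}. We claim no novelty for the device, only for its analysis here and for the matching lower bounds.

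The failure of plain EM resembles model collapse \cite{shumailov}, which can be countered by reusing clean data or accumulating past data \cite{bertrand,gerstgrasser}. In our setting there are no clean data, real measurements enter in every round, and accumulating past reconstructions does not prevent the failure.

\subsection*{Outline}
Section~\ref{sec:background} describes the algorithm and the errors that training controls. Section~\ref{sec:theory} contains the upper bounds, whose assumptions we verify for additive and mixed Gaussian noise in Section~\ref{sec:verify}. The matching examples are constructed in Section~\ref{sec:examples}.

\section{Background}\label{sec:background}

Our aim is to find a prior $\pi$ for which $K\pi$ is close to $\mu$. Without assumptions on the channel, the measurements determine nothing more. If $\X$ is compact and $\pi\mapsto K\pi$ is weakly continuous and injective, then $\Hel(\mu,K\pi)\to0$ also implies $\pi\to\pi^*$ weakly.

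\subsection{EM Algorithm}
Fix an initial guess $\pi_0$ and a refresh rate $\alpha\in[0,1/2]$. For $k\ge0$ we perform
\begin{align}
\text{E-step:}&\qquad\text{train a sampler $q_k$ on pairs drawn from $J_{\pi_k}$},\notag\\
\text{M-step:}&\qquad \pi_{k+1}=(1-\alpha)\,q_k\mu+\alpha\,\pi_0.\label{eq:em}
\end{align}
We call the iteration \emph{plain} if $\alpha=0$ and \emph{refreshed} if $\alpha>0$. The plain iteration is the one analyzed in \cite{diffem}. Throughout,
\[
h_k\coloneqq\Hel^2(\mu,K\pi_k).
\]
Our upper bounds concern $\frac1T\sum_{k<T}h_k$. They therefore apply to the best of the first $T$ iterates and, by convexity, to the mixture $\bar\pi_T=\frac1T\sum_{k<T}\pi_k$.

Although \eqref{eq:em} is written in terms of laws, it also describes the algorithm with a fresh batch of $n$ measurements in every round. Pass each measurement through $q_k$, replace the output by a draw from $\pi_0$ with probability $\alpha$, and run the simulator. Given the past, this produces $n$ independent pairs from $J_{\pi_{k+1}}$. The error of $q_{k+1}$ under $J_{\pi_{k+1}}$ is thus the excess risk in an ordinary supervised learning problem. This population quantity is what we mean by training error.

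\subsection{Flow Matching and Diffusion Samplers}
For a conditional model trained by maximum likelihood, the excess risk equals
\begin{equation}\label{eq:klerr}
\int\KL\big(P_{\pi_k}(\cdot\mid y)\,\|\,q_k(\cdot\mid y)\big)\,K\pi_k(\dd y).
\end{equation}
For diffusion samplers, Girsanov's theorem bounds errors of this kind by the excess score matching loss plus initialization and discretization terms \cite{chen}.

Flow matching \cite{albergo,lipman} gives a Wasserstein bound instead. Suppose that the learned velocity is $L_t$-Lipschitz in the signal variable, uniformly in $y$. Under the regularity conditions of \cite{benton}, the squared $\W_2$ error for each $y$ is at most $\exp(2\int_0^1L_t\,\dd t)$ times the excess flow matching loss at $y$. This bound is then averaged over $y\sim K\pi_k$. These facts only motivate the assumptions below and are not used in the proofs.

\section{Convergence Analysis of the Self-Trained EM Iteration}\label{sec:theory}

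We first recall the known guarantee, stated for positive densities.

\begin{theorem}[Error Under the True Law, {\cite[Proposition 2]{diffem}}]\label{thm:known}
The plain iteration satisfies
\[
\min_{k<T}\KL(\mu\,\|\,K\pi_k)\le\frac{\KL(\pi^*\,\|\,\pi_0)}{T}+\max_{k<T}\int\log\frac{P_{\pi_k}(x\mid y)}{q_k(x\mid y)}\,J_{\pi^*}(\dd x,\dd y).
\]
\end{theorem}

The last integral differs from \eqref{eq:klerr} only in that $J_{\pi^*}$ replaces $J_{\pi_k}$. A change of measure would require a bound on $\dd\pi^*/\dd\pi_k$. As we will see in Section~\ref{sec:examples}, even exact EM can make this ratio exponentially large.

\subsection{Sufficient Assumptions}
We use one of two assumptions on the samplers, one on the initial guess, and an optional one on the channel.
\begin{itemize}[leftmargin=4.8em,labelsep=0.5em]
\item[\textbf{(A1-H)}] (\textit{Hellinger training error}) For all $k$,
\[
\int\Hel^2\big(P_{\pi_k}(\cdot\mid y),q_k(\cdot\mid y)\big)\,K\pi_k(\dd y)\le\eps_k.
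\]
This holds in particular if \eqref{eq:klerr} is at most $\eps_k$.
\item[\textbf{(A1-W)}] (\textit{Wasserstein training error}) There is $\Lambda>0$ such that $\Hel(K_x,K_{x'})\le\Lambda\,d(x,x')$ for all $x,x'$, and for all $k$,
\[
\Lambda^2\int\W_2^2\big(P_{\pi_k}(\cdot\mid y),q_k(\cdot\mid y)\big)\,K\pi_k(\dd y)\le\eps_k.
\]
\item[\textbf{(A2)}] (\textit{Initial guess}) $D\coloneqq\KL(\pi^*\,\|\,\pi_0)<\infty$.
\item[\textbf{(A3-$p$)}] (\textit{Integrability of the inverse evidence}) If $p\in(1,2]$, there is $B\ge1$ such that, for $\pi^*$-a.e.\ $x$, we have $K_x\ll\mu$ and
\[
\|\dd K_x/\dd\mu\|_{L^p(\mu)}\le B.
\]
If $p=1$, nothing is assumed and we set $B=1$.
\end{itemize}
Under (A1-H) and with $p=1$, the channel is arbitrary. It may be nonlinear, noiseless or non-injective.

\subsection{Stability Framework}
An exact EM step reweights the simulated measurements by $\dd\mu/\dd K\pi_k$. We only use the part of this weight that lies below a constant. Taking densities with respect to $\mu+K\pi_k$, define
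\[
r_k\coloneqq\min\Big(\frac{\dd\mu}{\dd K\pi_k},\,9\Big),\qquad g_k(x)\coloneqq\Big(K_x\big(r_k^{-1/2}\big)\Big)^{-2}\in[0,9].
\]
Then $r_k\,K\pi_k\le\mu$ as measures, and $g_k(x)\le K_x(r_k)$ by Jensen's inequality. Thus $g_k$ bounds from below the factor by which an exact step multiplies the mass at $x$. The first lemma shows that truncation preserves the progress of EM.

\begin{lemma}[Truncated Gain]\label{lem:gain}
We have $\pi^*(\log g_k)\ge h_k/3$. Under \textup{(A3-$p$)}, we also have $g_k\le\exp\big(12Bh_k^{1-1/p}\big)$ $\pi^*$-a.e., with the convention $0^0=1$.
\end{lemma}

\begin{proof}
Let $t^2$, with $t\ge0$, be the density with respect to $\mu$ of the absolutely continuous part of $K\pi_k$. The singular part has mass $1-\mu(t^2)\ge0$, so that
\[
h_k=\mu\big((1-t)^2\big)+1-\mu(t^2),\qquad r_k^{-1/2}=\max(t,1/3)\quad\mu\text{-a.e.}
\]
For all $t\ge0$,
\[
1-\max(t,1/3)\ge\tfrac12(1-t^2)+\tfrac16(1-t)^2.
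\]
Indeed, for $t\ge1/3$ the left side equals $\frac12(1-t^2)+\frac12(1-t)^2$, and for $t<1/3$ it equals $\frac12+\frac16$. Integration gives $\mu(r_k^{-1/2})\le1-h_k/6$. Since $\mu=K\pi^*$, Jensen's inequality yields
\[
\pi^*(\log g_k)\ge-2\log\mu\big(r_k^{-1/2}\big)\ge h_k/3.
\]

The second claim is clear for $p=1$. Let $p>1$. For $t\in[1/3,1]$ we have $t^{-2}-1=(1-t)(1+t)/t^2\le12(1-t)$, and hence $r_k\le1+12(1-t)_+$ for all values of $t$. The conjugate exponent $p'$ is at least $2$, so $\mu((1-t)_+^{p'})\le h_k$. By H\"older's inequality, $g_k(x)\le K_x(r_k)\le1+12Bh_k^{1/p'}$ for $\pi^*$-a.e.\ $x$.
\end{proof}

The next proposition is the main tool. The function $N_k(o)$ measures how much of $\pi_k$ descends from the point $o$ of the initial guess and is still located at or near $o$. Training errors perturb its square root additively.

\begin{proposition}[One-Step Stability]\label{prop:step}
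Under \textup{(A1-H)}, set $\omega=0$ and $\eps_k'=\eps_k$. Under \textup{(A1-W)}, fix any $\omega\in(0,1]$ and set $\eps_k'=\eps_k/\omega$. In both cases there are measurable functions $N_k,\xi_k\colon\X\to[0,\infty)$ with
\[
N_0=1,\qquad \pi_0(N_k)\le1,\qquad\pi_0(\xi_k^2)\le9\eps_k',
\]
such that
\begin{equation}\label{eq:step}
N_{k+1}\ge(1-\alpha)\Big(\sqrt{e^{-3\omega}g_kN_k}-\xi_k\Big)_+^2+\alpha.
\end{equation}
\end{proposition}

\begin{proof}
Write $J_k=J_{\pi_k}$ and $Q_k(\dd x,\dd y)=K\pi_k(\dd y)\,q_k(\dd x\mid y)$. Since $r_kK\pi_k\le\mu$, every measurable $f\ge0$ satisfies
\begin{equation}\label{eq:dom}
\pi_{k+1}(f)\ge(1-\alpha)\int f(x)\,r_k(y)\,Q_k(\dd x,\dd y)+\alpha\,\pi_0(f).
\end{equation}

\emph{Hellinger case.} The laws $J_k$ and $Q_k$ have the same $y$-marginal, so $\Hel^2(J_k,Q_k)\le\eps_k$. Let $u_k$ be the minimum of $1$ and the density of the absolutely continuous part of $Q_k$ with respect to $J_k$. Then $Q_k\ge u_kJ_k$ and $J_k((1-\sqrt{u_k})^2)\le\eps_k$. Starting from $N_0=1$, define
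\begin{align*}
N_{k+1}(x)&=(1-\alpha)\,N_k(x)\,K_x\big(r_k\,u_k(x,\cdot)\big)+\alpha,\\
\xi_k(x)^2&=9\,N_k(x)\,K_x\Big(\big(1-\sqrt{u_k(x,\cdot)}\big)^2\Big).
\end{align*}
By \eqref{eq:dom} and induction, $N_k\pi_0\le\pi_k$. This gives both integral bounds. The triangle inequality in $L^2(K_x)$ and $r_k\le9$ give
\[
\sqrt{N_k(x)K_x\big(r_k\,u_k(x,\cdot)\big)}\ge\sqrt{N_k(x)K_x(r_k)}-\xi_k(x).
\]
Together with $K_x(r_k)\ge g_k(x)$, this proves \eqref{eq:step}.

\emph{Wasserstein case.} Choose optimal couplings of $P_{\pi_k}(\cdot\mid y)$ and $q_k(\cdot\mid y)$ measurably in $y$, which is possible by \cite[Corollary 5.22]{villani}, and disintegrate. We obtain a kernel $M_k(\dd x'\mid x,y)$ such that, under $J_k(\dd x,\dd y)M_k(\dd x'\mid x,y)$, the pair $(x',y)$ has law $Q_k$ and the mean of $d(x,x')^2$ is at most $\eps_k/\Lambda^2$.

For $o\in\X$, define finite measures recursively by $\sigma_0^o=\delta_o$ and
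\begin{align*}
R_k^o(\dd x,\dd y,\dd x')&=\sigma_k^o(\dd x)\,K_x(\dd y)\,M_k(\dd x'\mid x,y),\\
\sigma_{k+1}^o(f)&=(1-\alpha)\int f(x')\,r_k(y)\,\dd R_k^o+\alpha f(o).
\end{align*}
By \eqref{eq:dom} and induction,
\begin{equation}\label{eq:dom2}
\int\sigma_k^o\,\pi_0(\dd o)\le\pi_k.
\end{equation}
Let $s=\sqrt\omega/\Lambda$, and consider the $1/s$-Lipschitz test function $\phi_o(x)=(1-d(x,o)/s)_+$. Set
\[
N_k(o)=\sigma_k^o(\phi_o^2),\qquad\xi_k(o)^2=9\int\big(\phi_o(x)-\phi_o(x')\big)^2\,\dd R_k^o.
\]
Then $N_0=1$. By \eqref{eq:dom2}, we have $\pi_0(N_k)\le1$ and $\pi_0(\xi_k^2)\le9\eps_k/(\Lambda s)^2=9\eps_k'$. The triangle inequality in $L^2(r_kR_k^o)$ gives
\[
\Big(\int\phi_o(x')^2\,r_k(y)\,\dd R_k^o\Big)^{1/2}\ge\Big(\int\phi_o(x)^2\,K_x(r_k)\,\sigma_k^o(\dd x)\Big)^{1/2}-\xi_k(o).
\]

It remains to show that $K_x(r_k)\ge e^{-3\omega}g_k(o)$ whenever $\phi_o(x)>0$. We may assume $g_k(o)>0$, so that $r_k>0$ holds $K_o$-a.e. Let $\psi_x,\psi_o$ be densities of $K_x,K_o$ with respect to a common measure. Since $\Hel^2(K_x,K_o)\le\omega$, H\"older's inequality with exponents $4,2,4$ yields
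\[
1-\frac\omega2\le\int\sqrt{\psi_x\psi_o}=\int_{\{r_k>0\}}(\psi_xr_k)^{1/4}\big(\psi_or_k^{-1/2}\big)^{1/2}\psi_x^{1/4}\le\Big(\frac{K_x(r_k)}{g_k(o)}\Big)^{1/4}.
\]
Finally, $(1-\omega/2)^4\ge 2^{-4\omega}\ge e^{-3\omega}$ for $\omega\in[0,1]$.
\end{proof}

\subsection{The Plain Iteration}
For $\alpha=0$, an error made in \eqref{eq:step} is amplified by all later growth factors. Lemma~\ref{lem:gain} bounds these factors by the misfit, and the misfit is summable as long as the errors stay small. Closing this loop gives the following result.

\begin{theorem}[Plain EM]\label{thm:plain}
Let $\alpha=0$ and $p\in[1,2]$. Assume \textup{(A1-H)} or \textup{(A1-W)} with $\eps_k\le\eps\in(0,1)$, as well as \textup{(A2)} and \textup{(A3-$p$)}. Then
\[
\frac1T\sum_{k<T}h_k\le\frac{3(D+2)}{T}\qquad\text{for all integers }1\le T\le T^*\coloneqq(D+2)\Big(\frac{\log(1/\eps)}{96B(D+2)}\Big)^p.
\]
In particular,
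\[
\inf_kh_k\le6\Big(\frac{96B(D+2)}{\log(1/\eps)}\Big)^p.
\]
\end{theorem}

\begin{proof}
Put $\bar D=D+2$, $\lambda=\log(1/\eps)$ and $S_T=\sum_{k<T}h_k$. We prove $S_T\le3\bar D$ by induction, starting from $S_0=0$. Let $1\le T\le T^*$ and $S_{T-1}\le3\bar D$. Then $S_T\le3\bar D+2\le4\bar D$. By concavity and the definition of $T^*$,
\[
12B\sum_{k<T}h_k^{1-1/p}\le12B\,T^{1/p}(4\bar D)^{1-1/p}\le\lambda/2.
\]
By Lemma~\ref{lem:gain}, every product of distinct factors among $g_0,\dots,g_{T-1}$ is therefore at most $e^{\lambda/2}$, $\pi^*$-a.e.

Apply Proposition~\ref{prop:step}, with $\omega=1/(3T)$ in the Wasserstein case. In both cases $3\omega T\le1$ and $\eps_k'\le3T\eps$. Iterating $\sqrt{N_{k+1}}\ge\sqrt{e^{-3\omega}g_k}\sqrt{N_k}-\xi_k$, we get
\begin{equation}\label{eq:unroll}
\Big(e^{-1}\prod_{k<T}g_k\Big)^{1/2}\le Z\coloneqq\sqrt{N_T}+e^{\lambda/4}\sum_{k<T}\xi_k\qquad\pi^*\text{-a.e.}
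\end{equation}
Since $1\le T^*\le\lambda^p/96$, we have $\lambda\ge1$ and $T\le\lambda^2/96$. Using $\lambda^3e^{-\lambda/4}\le(12/e)^3$, we find
\[
\|Z\|_{L^2(\pi_0)}\le1+e^{\lambda/4}\,3T\sqrt{3T\eps}\le1+\frac{6\lambda^3e^{-\lambda/4}}{96^{3/2}}\le1.55<\sqrt e.
\]
Take logarithms in \eqref{eq:unroll} and integrate against $\pi^*$. Lemma~\ref{lem:gain} and the variational inequality $\pi^*(\log f)\le D+\log\pi_0(f)$ give
\[
S_T/3-1\le\pi^*(\log Z^2)\le D+1.
\]
This completes the induction. If $T^*\ge1$, the last claim follows with $T=\lfloor T^*\rfloor\ge T^*/2$. If $T^*<1$, the claimed bound exceeds $2$ and is trivial.
\end{proof}

\begin{remark}
Some restriction on $T$ is necessary. Let $K_x=\mathcal N(x,1)$ on $\R$ and $\pi_0=\pi^*=\delta_0$. Shifting every posterior sample by $\sqrt\eps$ satisfies \textup{(A1-W)} with $\Lambda=1$. It leads to $\pi_k=\delta_{k\sqrt\eps}$ and $h_k\to2$.
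\end{remark}

\subsection{The M-Step Revisited}
For $\alpha>0$, the additive term in \eqref{eq:step} absorbs each error in the round in which it is made. Errors are then no longer amplified, and no stopping rule is needed.

\begin{theorem}[Refreshed EM]\label{thm:refresh}
Let $\alpha\in(0,1/2]$ and $C\ge1$, and let $\kappa=(\pi^*-C\pi_0)_+(\X)$ be the mass of $\pi^*$ not covered by $C\pi_0$. Assume \textup{(A1-H)} or \textup{(A1-W)}, and let $\omega,\eps_k'$ be as in Proposition~\ref{prop:step}. Then, for every $T\ge1$,
\begin{equation}\label{eq:refresh}
\frac1T\sum_{k<T}h_k\le\frac{3\log(1+C)}{T}+7\kappa+6\alpha+9\omega+\frac{27C}{\alpha T}\sum_{k<T}\eps_k'.
\end{equation}
In particular, suppose that $\pi^*\le C\pi_0$ and $\eps_k\le\eps$, where $0<C\eps\le1/64$. Then
\[
\frac1T\sum_{k<T}h_k\le\frac{3\log(1+C)}{T}+
\begin{cases}
26\,(C\eps)^{1/2}&\text{under \textup{(A1-H)} with }\alpha=2(C\eps)^{1/2},\\
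37\,(C\eps)^{1/3}&\text{under \textup{(A1-W)} with }\alpha=2(C\eps)^{1/3}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $A=(\sqrt{e^{-3\omega}g_kN_k}-\xi_k)_+$. By the Cauchy--Schwarz inequality and \eqref{eq:step},
\[
e^{-3\omega}g_kN_k\le(A+\xi_k)^2\le\big((1-\alpha)A^2+\alpha\big)\Big(\frac1{1-\alpha}+\frac{\xi_k^2}\alpha\Big)\le N_{k+1}\exp\Big(2\alpha+\frac{\xi_k^2}{\alpha}\Big).
\]
All $N_k$ are positive and $N_0=1$. Taking logarithms and summing, we obtain pointwise
\begin{equation}\label{eq:pointwise}
\sum_{k<T}\log g_k\le\log N_T+T(2\alpha+3\omega)+\frac1\alpha\sum_{k<T}\xi_k^2.
\end{equation}
Let $\rho=\pi^*\wedge C\pi_0$, a measure of mass $1-\kappa$. Then $\rho(\xi_k^2)\le9C\eps_k'$. Jensen's inequality, with the missing mass placed at the value $0$, gives
\[
\rho(\log N_T)\le\rho\big(\log(1+N_T)\big)\le\log\big(1+\rho(N_T)\big)\le\log(1+C).
\]
By Lemma~\ref{lem:gain} and $g_k\le9$, we also have $h_k/3\le\rho(\log g_k)+\kappa\log9$. Integrating \eqref{eq:pointwise} against $\rho$ and using $3\log9<7$ proves \eqref{eq:refresh}. The two special cases follow by substitution, with $\omega=\alpha$ in the second one.
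\end{proof}

\begin{remark}\label{rem:random}
The bound \eqref{eq:refresh} holds for each realization of random samplers and is linear in their errors. Hence the two special cases remain true in expectation if only $\E[\eps_k]\le\eps$. In this sense, learning from corrupted data reduces to polynomially many supervised problems, each solved to polynomial accuracy.
\end{remark}

\section{Verification of Assumptions for Gaussian and Mixed Noise}\label{sec:verify}

Consider the mixed noise channel of \cite{source},
\[
K_x=\mathcal N\big(F(x),\operatorname{diag}(a^2+b^2F_i(x)^2)_i\big),\qquad a>0,\quad b\ge0,
\]
with a Lipschitz forward map $F$. Additive Gaussian noise is the case $b=0$.

\paragraph{Assumption (A1-W).} We check the condition on the channel. With $\varsigma(f)^2=a^2+b^2f^2$, the family $\mathcal N(f,\varsigma(f)^2)$ has Fisher information
\[
\frac1{\varsigma(f)^2}+2\Big(\frac{b^2f}{a^2+b^2f^2}\Big)^2\le\frac{1+b^2/2}{a^2}.
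\]
The information matrix of the product family is diagonal with these entries. Along a path of parameters, the $L^2$-speed of the square root of the density is half the square root of the Fisher information in that direction. Integrating along the segment from $F(x)$ to $F(x')$ shows that we can take
\[
\Lambda=\frac{\operatorname{Lip}(F)\sqrt{1+b^2/2}}{2a}.
\]
Thus Theorem~\ref{thm:refresh}, and Theorem~\ref{thm:plain} with $p=1$, apply to flow matching samplers even for unbounded $F$.

\paragraph{Assumption (A3-$p$).} Suppose that $|F_i|\le M$ on the support of $\pi^*$, and identify laws with their Lebesgue densities. By convexity of $t\mapsto t^{1-p}$,
\[
\int K_x^p\,\mu^{1-p}\,\dd y\le\iint K_x^p\,K_{x'}^{1-p}\,\dd y\,\pi^*(\dd x').
\]
For $x,x'$ in the support, the inner integrand is a Gaussian function with bounded coefficients. Its precision in each coordinate is at least
\[
\frac p{a^2+b^2M^2}-\frac{p-1}{a^2}.
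\]
Hence (A3-$p$) holds whenever $(p-1)b^2M^2<a^2$. In particular, we can take $p=2$ for additive noise, and for mixed noise with $bM<a$.

\section{Extremal Examples}\label{sec:examples}

We now show that the rates above cannot be improved. The first lower bound also covers the damped iteration
\begin{equation}\label{eq:damped}
\pi_{k+1}=(1-\gamma_k)\pi_k+\gamma_k\,q_k\mu,\qquad\gamma_k\in(0,1].
\end{equation}
The choice $\gamma_k=1$ is plain EM, and $\gamma_k=1/(k+2)$ accumulates all past reconstructions.

\begin{theorem}[Logarithmic Floor]\label{thm:lowplain}
There are absolute constants $c,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$ and $p\in[1,2]$, and let $(\gamma_k)$ be any step sizes. There are an injective channel between three-point spaces, priors $\pi^*\le2\pi_0$, and samplers for \eqref{eq:damped} such that
\begin{enumerate}[label=\textup{(\alph*)}]
\item \textup{(A3-$p$)} holds with $B=2$;
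\item the error \eqref{eq:klerr} is at most $\eps$ in every round, and \textup{(A1-W)} holds with $\eps_k=\eps$;
\item every convex combination $\pi$ of the iterates satisfies $\Hel^2(\mu,K\pi)\ge c/\log^p(1/\eps)$.
\end{enumerate}
For $p=2$, the same holds with the channel $K_x=\mathcal N(x,1)$ on $\X=[0,1]$.
\end{theorem}

For the second lower bound, call a \emph{replay scheme} any rule that chooses $\pi_{k+1}$ as a convex combination of $\pi_0,q_0\mu,\dots,q_k\mu$. The weights may depend on anything, including $\pi^*$. Both \eqref{eq:em} and \eqref{eq:damped} are replay schemes.

\begin{theorem}[Optimality of Refreshing]\label{thm:lowreplay}
There is an absolute constant $c>0$ with the following property. Let $K_x=\mathcal N(x,1)$ on $\X=[0,1]$, $C\ge2$ and $0<C\eps\le1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There are $\pi^*\le C\pi_0$ and samplers with error \eqref{eq:klerr} at most $\eps$ for which every replay scheme has $h_k\ge c\,(C\eps)^{1/2}$ for all $k$.
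\item There are $\pi^*\le C\pi_0$ and samplers satisfying \textup{(A1-W)} with $\eps_k=\eps$ for which every replay scheme has $h_k\ge c\,(C\eps)^{1/3}$ for all $k$.
\end{enumerate}
\end{theorem}

In the proofs of these two theorems we always have $\mu\ll K\pi$. An exact EM step then maps $\pi$ to $m_\pi\pi$, where
\[
m_\pi(x)\coloneqq K_x\Big(\frac{\dd\mu}{\dd K\pi}\Big).
\]

\subsection{Extinction of a Rare Signal}
Both examples for Theorem~\ref{thm:lowplain} use a common signal $x_0$, a decoy $x_1$ that closely resembles it, and a rare signal $x_2$. For $\eta\in(0,1/2]$, let
\begin{equation}\label{eq:priors}
\pi^*=(1-\eta)\delta_{x_0}+\eta\,\delta_{x_2},\qquad\pi_0=\tfrac12\pi^*+\tfrac12\delta_{x_1}.
\end{equation}
We write a prior on these points as $\pi=(1-v-w,v,w)$. EM removes the decoy only slowly. Meanwhile the decoy overproduces the measurements that are typical of $x_2$, so the weight of $x_2$ decays at a much faster rate. By the time $x_2$ is needed, it has no visible effect on the training loss.

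\begin{lemma}[Extinction]\label{lem:ext}
Let $x_0,x_1,x_2$ have mutual distances at most $1$, and let the channel be $\Lambda$-Lipschitz in Hellinger distance with $\Lambda^2\le2$. Let $\eps\in(0,1/4]$, $v_-\in[0,1/8]$ and $\beta_1,\beta_2\in(0,1/2]$ satisfy $\beta_2/(2\beta_1)\ge\log_2(1/\eps)$. Suppose that, whenever $v>0$ and $w\le\eta/2$,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $m_\pi(x_1)\ge1-\beta_1$;
\item $m_\pi(x_2)\le1-\beta_2$ if $v\ge1/4$;
\item $m_\pi(x_2)\le8$ if $v\ge v_-$;
\item $m_\pi(x_1)\ge1$ if $v<2v_-$ and $w\le\eta/8$.
\end{enumerate}
Then there are samplers as in Theorem~\ref{thm:lowplain}\textup{(b)} for which the iterates \eqref{eq:damped} satisfy $v_k\ge v_-$ and $w_k\le\eta/2$ for all $k$.
\end{lemma}

\begin{proof}
Use exact posteriors until the first time $k^*$ with $v_{k^*}<1/4$. For $k<k^*$, conditions (i) and (ii) give
\[
v_{k+1}\ge(1-\gamma_k\beta_1)v_k\ge e^{-2\gamma_k\beta_1}v_k,\qquad w_{k+1}\le e^{-\gamma_k\beta_2}w_k.
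\]
If $k^*=\infty$, we are done. Otherwise $v_{k^*}\ge1/8$, and $v_0=1/2$ implies $\sum_{k<k^*}\gamma_k\ge(\log2)/(2\beta_1)$. Hence
\[
w_{k^*}\le\frac\eta2\,2^{-\beta_2/(2\beta_1)}\le\frac{\eta\eps}2\le\frac\eta8.
\]
For $k\ge k^*$, let $q_k$ draw from the exact posterior and then replace an output $x_2$ by $x_0$ with probability $7/8$. This does not affect the update of $v_k$. If $v_k\ge v_-$ and $w_k\le w_{k^*}$, then (iii) gives $w_{k+1}\le w_k$. Moreover, $v_{k+1}\ge v_-$ by (i) if $v_k\ge2v_-$, and by (iv) otherwise. So both bounds persist, and $v_k$ stays positive by (i).

The error \eqref{eq:klerr} is at most $w_k\log8\le\eps$. The error in (A1-W) is at most $\Lambda^2w_k\le\eps$.
\end{proof}

\subsection{A Channel with Three Symbols}\label{sec:finite}
We prove the first part of Theorem~\ref{thm:lowplain}. Let $\eps\le1/4$ and
\[
\eta=\frac1{136\log_2(1/\eps)},\qquad\zeta=\eta^{p-1},\qquad\tau=\eta\zeta=\eta^p.
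\]
Equip $\X=\{x_0,x_1,x_2\}$ with the discrete metric, so that $\Lambda^2=2$ is admissible. On $\Y=\{0,1,2\}$, define
\begin{equation}\label{eq:channel}
K_{x_0}=(1,0,0),\qquad K_{x_1}=(1-16\tau,\,8\tau,\,8\tau),\qquad K_{x_2}=(1-\zeta,\,\zeta,\,0).
\end{equation}
These vectors are linearly independent, and \eqref{eq:priors} gives $\mu=(1-\tau,\tau,0)$. We have $\dd K_{x_0}/\dd\mu\le2$ and $\|\dd K_{x_2}/\dd\mu\|_{L^p(\mu)}^p\le1+\tau\eta^{-p}=2$. This proves (a).

Let $v>0$ and $w\le\eta/2$, so that $\zeta w\le\tau/2$. Since $\tau\le\eta\le1/272$, the ratio $r=\dd\mu/\dd K\pi$ satisfies
\[
r(0)=\frac{1-\tau}{1-16\tau v-\zeta w}\in[1-\tau,\,1+32\tau],\qquad r(1)=\frac{\tau}{8\tau v+\zeta w}\le\frac1{8v},\qquad r(2)=0.
\]
We check Lemma~\ref{lem:ext} with $\beta_1=17\tau$, $\beta_2=\zeta/4$ and $v_-=1/64$. First, $\beta_2/(2\beta_1)=1/(136\eta)=\log_2(1/\eps)$. Next,
\[
m_\pi(x_1)\ge(1-16\tau)(1-\tau)+8\tau r(1)\ge1-17\tau+8\tau r(1).
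\]
This gives (i). It also gives (iv), because $r(1)\ge8/3$ if $v<1/32$ and $w\le\eta/8$. If $v\ge1/4$, then
\[
m_\pi(x_2)\le(1-\zeta)(1+32\tau)+\zeta/2\le1-\zeta/2+32\eta\zeta\le1-\zeta/4,
\]
which is (ii). If $v\ge1/64$, then $r\le8$, which gives (iii).

By the lemma, every convex combination $\pi$ of the iterates has $v\ge1/64$. Since $\mu(\{2\})=0$, we conclude that
\[
\Hel^2(\mu,K\pi)\ge K\pi(\{2\})=8\tau v\ge\eta^p/8.
\]
This is (c). \qed

\subsection{Gaussian Denoising}
Let $K_x=\mathcal N(x,1)$ for $x\in[0,1]$. By Section~\ref{sec:verify}, we may take $\Lambda=1$. In this subsection, $\E$ and $L^j$ refer to $\mathcal N(0,1)$. The density of $K_x$ with respect to this measure is $1+f_x$, where
\[
f_x(y)=e^{xy-x^2/2}-1,\qquad\E[f_xf_{x'}]=e^{xx'}-1,\qquad\|f_x\|_{L^j}=O(x)\ \text{ for each }j<\infty.
\]
Let $\psi$ and $\psi^*$ be the densities of $K\pi$ and $\mu$. Since $\psi(y)\ge e^{-|y|-1/2}$, all moments of $1/\psi$ are bounded uniformly in $\pi$. Using $\E[\psi^*-\psi]=0$, we obtain
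\begin{equation}\label{eq:mult}
m_\pi(x)-1=\E\Big[\frac{(1+f_x-\psi)(\psi^*-\psi)}{\psi}\Big].
\end{equation}

\begin{proof}[Proof of the Gaussian part of Theorem~\ref{thm:lowplain}]
The convexity argument in Section~\ref{sec:verify} gives $\|\dd K_x/\dd\mu\|^2_{L^2(\mu)}\le\sup_{x'}e^{(x-x')^2}\le e$, so (a) holds.

For small $\ell>0$, take $(x_0,x_1,x_2)=(0,\ell,1)$ and $\eta=\ell/16$ in \eqref{eq:priors}. If $w\le\eta/2$, then $\psi-1=vf_\ell+wf_1$ and $\psi^*-1=\eta f_1$ are $O(\ell)$ in every $L^j$, uniformly in $v$ and $w$. By \eqref{eq:mult} and H\"older's inequality, $|m_\pi(\ell)-1|\le C_0\ell^2$ for an absolute constant $C_0$. Furthermore,
\[
\frac{1+f_1-\psi}\psi=f_1+\frac{(1+f_1)(1-\psi)}\psi=f_1+O(\ell)\quad\text{in }L^2,
\]
and therefore
\[
m_\pi(1)-1=(\eta-w)(e-1)-v(e^\ell-1)+O(\ell^2).
\]
For small $\ell$, this is always at most $1$. It is at most $-\ell/8$ if $v\ge1/4$, because $(e-1)/16<1/8$. Hence, for small $\eps$, Lemma~\ref{lem:ext} applies with
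\[
\beta_1=C_0\ell^2,\qquad\beta_2=\ell/8,\qquad v_-=0,\qquad\ell=\frac1{16C_0\log_2(1/\eps)}.
\]
Every convex combination $\pi$ of the iterates has $w\le\eta/2$. The function $y^2-1$ has mean $\eta$ under $\mu$ and mean $v\ell^2+w\le\ell^2+\eta/2$ under $K\pi$. The difference is at least $\ell/64$ for small $\ell$, and the second moments are uniformly bounded. By \eqref{eq:test}, $\Hel^2(\mu,K\pi)$ is at least a constant multiple of $\ell^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowreplay}]
It suffices to find one sampler $q$ that has the required accuracy for $\pi_0$ and satisfies $q\mu=\pi_0$. If it is used in every round, then every replay scheme stays at $\pi_0$.

In both parts, $\pi^*$ is supported in $[0,\ell]$ with $\ell\le1$, its mean is at least $\ell/2$, and
\[
\pi_0=(1-1/C)\,\delta_0+\pi^*/C.
\]
The means of $\mu$ and $K\pi_0$ differ by at least $\ell/4$. By \eqref{eq:test}, $h_0$ is at least a constant multiple of $\ell^2$. Write $m=m_{\pi_0}$. We have $\psi\ge1/2$, and $\|f_x\|_{L^2}^2\le2\ell^2$ for $x\le\ell$. So \eqref{eq:mult} gives
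\[
|m(x)-1|\le\Delta\coloneqq16\ell^2\qquad\text{for }x\in[0,\ell].
\]

(a) Take $\pi^*=\delta_\ell$ and $\ell^2=(C\eps)^{1/2}/40$. Here $\psi^*=1+f_\ell$, so $m(\ell)\ge1$ by \eqref{eq:mult}. Let $P(y)$ be the posterior probability of $\ell$. Let $q$ return $\ell$ with probability $\tilde P(y)=P(y)/m(\ell)$, and $0$ otherwise. Then $q\mu=\pi_0$. Bounding $\KL$ by the $\chi^2$-divergence, the error at $y$ is at most
\[
\frac{(P-\tilde P)^2}{\tilde P(1-\tilde P)}=(m(\ell)-1)^2\frac{\tilde P}{1-\tilde P}\le\Delta^2\frac{P}{1-P}=\Delta^2\,\frac{1+f_\ell(y)}{C-1}.
\]
Its mean under $K\pi_0$ is at most $2e\Delta^2/C\le1400\,\ell^4/C\le\eps$.

(b) Let $\pi^*$ be uniform on $[0,\ell]$ with $\ell^2=(C\eps)^{1/3}/32$, so that $\Delta\le1/2$. Put $\pi'=m\pi_0$. On $(0,\ell]$, the measure $\pi_0$ has density $1/(C\ell)$, and $\pi'$ has density between $(1-\Delta)/(C\ell)$ and $(1+\Delta)/(C\ell)$. The remaining mass of both measures is at $0$.

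At upper tail level $u\in(0,1)$, the quantile of $\pi_0$ is $\ell(1-Cu)_+$. The quantile of $\pi'$ lies between $\ell(1-\frac{Cu}{1-\Delta})_+$ and $\ell(1-\frac{Cu}{1+\Delta})_+$. The two quantiles differ by at most $\Delta\ell$, and both vanish for $u\ge(1+\Delta)/C$. The quantile coupling thus gives a kernel $M$ that maps $\pi'$ to $\pi_0$ with mean squared displacement at most $\frac32\Delta^2\ell^2/C$.

Let $q$ draw from the exact posterior and then apply $M$. Then $q\mu=\pi_0$. For $y\sim K\pi_0$, the exact posterior draw has law $\pi_0\le2\pi'$. The error in (A1-W) is therefore at most $3\Delta^2\ell^2/C=768\,\ell^6/C\le\eps$.
\end{proof}

\subsection{Samplers Fitted by Maximum Likelihood}
The samplers above were constructed to fail. We finally show that ordinary sampling noise produces the same extinction. Let $\X$ and $\Y$ be finite, and let $\hat J_k$ be the empirical law of $n$ independent pairs from $J_{\pi_k}$. The \emph{empirical sampler} $q_k$ is the conditional law of $x$ given $y$ under $\hat J_k$. For a symbol $y$ that does not occur in the sample, it uses the $x$-marginal of $\hat J_k$.

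\begin{proposition}[Exponential Separation]\label{prop:erm}
There are absolute constants $c,c'>0$ such that, for each sufficiently large $n$, there are an injective channel between three-point spaces and priors $\pi^*\le2\pi_0$ for which the empirical samplers satisfy the following.
\begin{enumerate}[label=\textup{(\alph*)}]
\item With probability at least $1-2/n$, plain EM has $h_k\ge c/\log n$ for all $k$.
\item Refreshed EM with $\alpha=2\sqrt{72/n}$ has $\E\,\Hel^2(\mu,K\bar\pi_T)\le c'/\sqrt n$ for all $T\ge\sqrt n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use \eqref{eq:priors} and \eqref{eq:channel} with $\zeta=1$ and $\tau=\eta=1/(100T_0)$, where $T_0=\lceil2\log_2n\rceil$.

(a) Let $G_k$ be the event that, in each of the rounds $0,\dots,k-1$, all nine empirical frequencies are within $\eta/2$ of their probabilities. By Hoeffding's inequality, $G_{T_0}$ fails with probability at most $18T_0e^{-n\eta^2/2}$. This is at most $1/n$ for large $n$.

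We claim that $v_k\ge1/2-18\eta k$ on $G_k$ for $k\le T_0$, so that $v_k\ge0.32$. Assume this for some $k<T_0$. On $G_{k+1}$, we have $\hat J_k(x_1,0)>0$ and $\hat J_k(x_1,1)\ge8\eta v_k-\eta/2\ge2\eta$. In particular, both symbols in the support of $\mu$ occur. Hence
\[
v_{k+1}\ge(1-\eta)\hat J_k(x_1,0)\ge(1-\eta)\big((1-16\eta)v_k-\eta/2\big)\ge v_k-18\eta,
\]
which proves the claim. Since $x_2$ only emits the symbol $1$, on $G_{k+1}$ we also have
\[
w_{k+1}=\eta\,q_k(x_2\mid1)\le\hat J_k(x_2,1)/2.
\]
Given the past, $\hat J_k(x_2,1)$ has mean $w_k$. Thus $\E[w_{T_0}\mathbf 1_{G_{T_0}}]\le2^{-T_0}\le n^{-2}$. With probability at least $1-2/n$, the event $G_{T_0}$ therefore holds and the sample of round $T_0$ does not contain $x_2$.

On this event, $h_k\ge8\eta v_k\ge\eta$ for $k\le T_0$. The empirical sampler only returns signals that it has seen, so $w_k=0$ for all $k>T_0$. Then $K\pi_k$ gives the same mass $t$ to the symbols $1$ and $2$, and
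\[
h_k\ge(\sqrt\eta-\sqrt t)^2+t\ge\eta/2.
\]

(b) Let $Q_k$ be as in the proof of Proposition~\ref{prop:step}. The laws $Q_k$ and $\hat J_k$ share the kernel $q_k$, so their Hellinger distance equals that of their $y$-marginals. By data processing, it is at most $\Hel(J_{\pi_k},\hat J_k)$. The triangle inequality and $\Hel^2\le\chi^2$ now give
\[
\E\,\Hel^2(J_{\pi_k},Q_k)\le4\,\E\,\chi^2(\hat J_k\,\|\,J_{\pi_k})\le36/n.
\]
Apply Theorem~\ref{thm:refresh} and Remark~\ref{rem:random} with $C=2$ and $\eps=36/n$.
\end{proof}

\section{Conclusions}
We determined how the error of a posterior sampler on its own training distribution propagates through EM for an unknown prior. A small training error suffices, but for the plain algorithm it must in the worst case be exponentially small in a power of the inverse target accuracy. That power is set by the integrability of the inverse evidence. The cause is that EM may almost remove a signal which it later needs. Refreshing with the initial guess prevents this and attains the best rate of any replay scheme, both for Hellinger and for Wasserstein errors.

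Our lower bounds are worst-case statements, and particular priors or architectures may behave better. The constant $C$ can be very large in high dimension, although Theorem~\ref{thm:lowreplay} shows that replay schemes cannot avoid it. We have not proved a bound for the last iterate, and our finite-sample interpretation uses fresh measurements in each round. Both extensions remain open.

\end{document}
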